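# Ky Fan's Inequality for Set-Valued Maps with Nonconvex Level Sets of Bounded Leray Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Georgiev and Tanaka proved four versions of Fan's inequality for multifunctions with values in a space ordered by variable cones. We replace their quasiconcavity assumptions by homological ones, on a convex subset of an arbitrary Hausdorff topological vector space. To each point $x$ we attach a simplicial complex of points that violate the inequality at $x$. Besides a diagonal condition and a coercivity condition, we assume three things: simplices persist under small changes of $x$; the Leray numbers of the complexes are uniformly bounded; and, for each $q\ge0$, the set of $x$ at which the $q$-th reduced homology is nonzero contains no compact set of dimension greater than $q$. Then a solution exists. Examples show that persistence of vertices is not enough, that pointwise finite Leray numbers are not enough, and that the dimension bound is optimal.

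**Key words:** Fan's inequality, multifunctions, vector equilibrium problems, acyclic sets, Leray number, sheaf cohomology.

## 1. Introduction.

Fan's inequality [5] passes from the diagonal condition $f(x,x)\le0$ to
$$\min_{x\in K}\sup_{y\in K}f(x,y)\le0,$$
provided that $K$ is compact and convex and that $f$ is lower semicontinuous in $x$ and quasiconcave in $y$. Georgiev and Tanaka [6, Theorems 4.1–4.4], extending Ansari and Yao [1], replaced $f$ by a multifunction $F$ and the order of $\mathbf R$ by cones $C(x)$. For each of the relations
$$
\begin{array}{ll}
(1)\ \ F(x,y)\not\subset\operatorname{int}C(x),\qquad&(2)\ \ F(x,y)\cap\operatorname{int}C(x)=\emptyset,\\[2pt]
(3)\ \ F(x,y)\cap(-C(x))\ne\emptyset,&(4)\ \ F(x,y)\subset-C(x),
\end{array}
$$
they found a point $x$ at which the relation holds for all $y\in K$. Write $P_F(x)$ for the set of $y$ at which it fails. Their assumptions place $P_F(x)$ inside a convex set that misses $x$.

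The Knaster–Kuratowski–Mazurkiewicz (KKM) method allows weaker concavity [21], semicontinuity [18] and coercivity [15], and it applies to abstract relations [13]. It retains the requirement that $x$ lie outside the convex hull of the violating points used, or outside an abstract hull chosen independently of $x$, as in Horvath [11]. For relations (3) and (4), the condition $x\notin\operatorname{co}P_F(x)$ can fail even when $F$ is single-valued and affine in $y$ (Example 4.1).

McClendon [14] allowed contractible level sets, with an open graph and a finite-dimensional compact domain. The related selection theorems of Uspenskij [19], Banakh and Cauty [2] and Valov [20] need a domain that is finite-dimensional or a $C$-space, which excludes the Hilbert cube. Some restriction is unavoidable: on an infinite-dimensional compact convex set, the sets $K\setminus\{x\}$ are all acyclic and have an open graph.

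We show that the restriction can be moved from the domain to the violating sets. It suffices to bound, uniformly, the degrees in which their sections by polytopes have homology. Convex sets satisfy this with bound $0$, and open subsets of a $d$-dimensional domain satisfy it with bound $d$. Under such a bound, together with diagonal, openness and coercivity conditions, Theorem 4.1 solves each of (1)–(4) when the nonempty violating sets are acyclic in a simplicial sense. Homology in degree $q$ is even allowed on a set of dimension at most $q$. The space need not be finite-dimensional, metrizable or locally convex.

Theorem 4.1 contains the four theorems of [6], read as in Remark 3.1. Theorems 4.2–4.4 treat three situations in which the bound is automatic:

- open violating sets that are convex on the fibres of an affine map of bounded rank;
- finite systems of inequalities;
- relations (3) and (4) in a finite-dimensional range, with quasiconcave scalarizations.

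To the best of our knowledge these results are new. They do not contain the results on nonconvex domains in [11, 14], or those obtained in locally convex spaces from fixed point theorems for upper semicontinuous maps, such as [4, 10].

The main tool is Theorem 2.2, and three of its ingredients have earlier sources. The openness condition is a simplicial form of the lower local constancy used in [19]. Leray numbers are standard in Helly-type theorems; see [12, 17]. Exceptional sets of small dimension come from Sklyarenko's version of the Vietoris–Begle theorem; see [8].

## 2. Fan's inequality and a new homological result.

All topological vector spaces are real and Hausdorff, and $K$ is a nonempty convex subset of such a space $E$. The unknown is always the first variable.

**Theorem 2.1** (Fan [5]). *If $K$ is compact and $f:K\times K\to\mathbf R$ is lower semicontinuous in $x$ and quasiconcave in $y$, then $\min_x\sup_yf(x,y)\le\sup_xf(x,x)$.*

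A *polytope* is the convex hull of a nonempty finite set. A subset of $K$ is *compactly open* if its trace on each compact $X\subset K$ is open in $X$. We write $\dim$ for covering dimension, with $\dim\emptyset=-1$. A set is *$q$-thin* if all its compact subsets have dimension at most $q$. Thus "$(-1)$-thin" means "empty".

A *complex* on a set $V$ is a family of finite subsets of $V$ that contains $\emptyset$ and is closed under taking subsets. Reduced homology $\tilde H_q$ is simplicial for complexes and singular for spaces, with coefficients in a fixed field $\Bbbk$. The group $\tilde H_{-1}$ is nonzero exactly for the empty space and for the complex without vertices. *Acyclic* means that $\tilde H_q=0$ for all $q\ge-1$.

**Definition 2.1.** Let $V$ be a set with a map $\pi:V\to K$, and let $\Delta(x)$, $x\in K$, be complexes on $V$. For convex $L\subset K$ put
$$\Delta_L(x)=\{\sigma\in\Delta(x):\pi(\sigma)\subset L\}.$$
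The family $\Delta$ is called

(a) *open*, if $U_\sigma=\{x:\sigma\in\Delta(x)\}$ is compactly open for each finite $\sigma\subset V$;

(b) *$d$-Leray*, for an integer $d\ge0$, if $\tilde H_q(\Delta_S(x))=0$ for all $q\ge d$, all $x\in K$ and all polytopes $S\subset K$;

(c) *coercive* with respect to a compact set $D\subset K$, if each finite subset of $K$ lies in a compact convex $L\subset K$ such that $\Delta_L(x)$ is acyclic for all $x\in L\setminus D$.

If $K$ is compact, then (c) holds with $D=L=K$.

**Theorem 2.2.** *Let $\Delta$ be open, $d$-Leray and coercive with respect to $D$. Suppose that*
$$x\notin\operatorname{co}\pi(\sigma)\qquad\text{for all }x\in K,\ \sigma\in\Delta(x).\tag{2.1}$$
*Then for some $q\in\{-1,0,\dots,d-1\}$ the set*
$$Z_q=\{x\in D:\tilde H_q(\Delta(x))\ne0\}$$
*contains a compact set of dimension at least $q+1$. In particular, if $Z_q$ is $q$-thin for $0\le q<d$, then $\Delta(x)$ has no vertex for some $x\in D$.*

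We use the following standard facts about sheaves of $\Bbbk$-vector spaces on a compact Hausdorff space $X$; see [7, Chapter II, §§2, 4, 5]. For open $U\subset X$, let $\Bbbk_U$ be the constant sheaf on $U$ extended by zero.

* **(S1)** $H^p(X;\cdot)$ commutes with direct limits over directed sets, and hence with direct sums.
* **(S2)** $H^p(X;\cdot)=0$ for $p>\dim X$.
* **(S3)** If the stalks of $\mathcal F$ vanish off a closed set $A$, then the restriction $H^p(X;\mathcal F)\to H^p(A;\mathcal F|_A)$ is an isomorphism.
* **(S4)** If $A\subset X$ are both polytopes, then $H^p(X;\Bbbk_{X\setminus A})=0$ for all $p$. This follows from the exact sequence of the pair, since $H^*(X;\Bbbk)\to H^*(A;\Bbbk)$ is an isomorphism.
* **(S5)** A bounded complex of sheaves $\mathcal A$ has hypercohomology groups $\mathbb H^n(X;\mathcal A)$, with the usual long exact sequences. Two natural spectral sequences converge to $\mathbb H^{p+r}(X;\mathcal A)$. The first starts from $H^p(X;\mathcal A^r)$. The second starts from $H^p(X;\mathcal H^r)$, where the $\mathcal H^r$ are the cohomology sheaves of $\mathcal A$.

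By (S5), quasi-isomorphisms induce isomorphisms in hypercohomology. By (S1) and (S5), hypercohomology commutes with direct limits of complexes that lie in one fixed finite range of degrees. The uniform Leray bound is what lets us use this last fact.

The next lemma is the known argument behind Sklyarenko's theorem.

**Lemma 2.1.** *Let $\mathcal F$ be a sheaf on a compact Hausdorff space $X$, and let $q\ge-1$. If $Z=\{x:\mathcal F_x\ne0\}$ is $q$-thin, then $H^{q+1}(X;\mathcal F)=0$.*

*Proof.* Consider finitely many open sets $U_i$ and sections $s_i$ of $\mathcal F$ defined near $\overline{U_i}$. The subsheaf $\mathcal F'$ generated by the $s_i|_{U_i}$ has zero stalks off the compact set
$$\bigcup_i\{x\in\overline{U_i}:(s_i)_x\ne0\}\subset Z.$$
Hence $H^{q+1}(X;\mathcal F')=0$ by (S2) and (S3). Since $X$ is regular, $\mathcal F$ is the directed union of these subsheaves, and (S1) finishes the proof. ∎

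*Proof of Theorem 2.2.* Order $V$ linearly. For compact $X\subset K$ and convex $L\subset K$, define sheaves on $X$ by
$$\mathcal C_q(L)=\bigoplus_{|\sigma|=q+1,\ \pi(\sigma)\subset L}\Bbbk_{U_\sigma\cap X}\qquad(q\ge-1).$$
Thus $\mathcal C_{-1}(L)$ is the constant sheaf $\Bbbk$. If $\tau\subset\sigma$, then $U_\sigma\subset U_\tau$. Alternating sums of the resulting inclusions define boundary maps $\partial:\mathcal C_q(L)\to\mathcal C_{q-1}(L)$. The stalk of this complex at $x$ is the augmented chain complex of $\Delta_L(x)$, and the construction commutes with restriction to compact subsets of $X$.

The complex $\Delta_L(x)$ is the directed union of the $\Delta_S(x)$ over polytopes $S\subset L$. Therefore $\tilde H_q(\Delta_L(x))=0$ for $q\ge d$. For $N\ge d$ consider the bounded complex
$$\mathcal A_N(L):\quad0\to\mathcal C_N(L)/\partial\mathcal C_{N+1}(L)\to\mathcal C_{N-1}(L)\to\dots\to\mathcal C_{-1}(L)\to0,\tag{2.2}$$
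with the term of index $q$ placed in cohomological degree $-q-1$. For every $q\ge-1$, its cohomology sheaf in degree $-q-1$ has stalks $\tilde H_q(\Delta_L(x))$.

The sheaf $\Bbbk$ in degree $0$ is a subcomplex of (2.2). Let
$$e(X,L)\in\mathbb H^0(X;\mathcal A_N(L))$$
be the image of the constant section $1\in H^0(X;\Bbbk)$. The projections $\mathcal A_{N+1}(L)\to\mathcal A_N(L)$ are quasi-isomorphisms, so the vanishing of $e(X,L)$ does not depend on $N\ge d$. By naturality, the vanishing persists when $X$ is decreased or $L$ is increased.

Suppose that $Z_q$ is $q$-thin for every $q\in\{-1,\dots,d-1\}$.

*Step 1: $e(D,S)=0$ for some polytope $S\subset K$.* By Lemma 2.1, the cohomology sheaves of $\mathcal A_d(K)$ on $D$ satisfy $H^{q+1}(D;\mathcal H^{-q-1})=0$ for $-1\le q<d$. Its other cohomology sheaves are zero. The second spectral sequence gives $\mathbb H^0(D;\mathcal A_d(K))=0$.

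Now $\mathcal A_d(K)$ is the direct limit of the complexes $\mathcal A_d(S)$ over polytopes $S\subset K$, and all of them lie in degrees $-d-1,\dots,0$. Hence $e(D,S)=0$ for some $S$.

*Step 2: $e(T,T)=0$ for some polytope $T\subset K$.* By coercivity there is a compact convex set $L$ with $S\subset L\subset K$ such that $\Delta_L(x)$ is acyclic for $x\in L\setminus D$. Step 1 gives $e(D\cap L,L)=0$.

The cohomology sheaves of $\mathcal A_d(L)$ on $L$ vanish off $D\cap L$. By (S3) and the second spectral sequence, restriction from $L$ to $D\cap L$ is an isomorphism in hypercohomology. Thus $e(L,L)=0$. Taking the direct limit over polytopes in $L$, we find a polytope $T\subset L$ with $e(L,T)=0$. Restriction gives $e(T,T)=0$.

*Step 3: $e(T,T)\ne0$ for every polytope $T\subset K$.* Fix $N>\max\{d,\dim T\}$. Let $\mathcal B$ be the complex of sheaves on $T$ obtained as in (2.2) from the family
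$$\Delta'(x)=\{\sigma:\pi(\sigma)\subset T,\ x\notin\operatorname{co}\pi(\sigma)\},\qquad x\in T.$$
No Leray property of $\Delta'$ is needed. By (2.1), $\Delta_T(x)\subset\Delta'(x)$. This gives a morphism $\mathcal A_N(T)\to\mathcal B$ which is the identity of $\Bbbk$ in degree $0$.

Put $\mathcal E=\mathcal B/\Bbbk$. For $0\le p<N$, the sheaf $\mathcal E^{-p-1}$ is a direct sum of sheaves $\Bbbk_{T\setminus\operatorname{co}\pi(\sigma)}$ with $\sigma\ne\emptyset$. Hence $H^p(T;\mathcal E^{-p-1})=0$ by (S1) and (S4). For $p\ge N$ the same group vanishes by (S2). The first spectral sequence gives $\mathbb H^{-1}(T;\mathcal E)=0$. The exact sequence
$$\mathbb H^{-1}(T;\mathcal E)\to H^0(T;\Bbbk)\to\mathbb H^0(T;\mathcal B)$$
now shows that $1$ has nonzero image in $\mathbb H^0(T;\mathcal B)$. This element is also the image of $e(T,T)$, so $e(T,T)\ne0$.

Steps 2 and 3 contradict each other. ∎

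**Remark 2.1.** Let $P:K\to2^K$ have compactly open fibres $\{x:y\in P(x)\}$, and suppose that $x\notin\operatorname{co}P(x)$ for all $x$. Take $V=K$ and $\pi=\mathrm{id}$, and let $\Delta(x)$ consist of all finite subsets of $P(x)$. This family is open and $0$-Leray, and $\Delta_L(x)$ is acyclic exactly when $P(x)\cap L\ne\emptyset$. So the case $d=0$ of Theorem 2.2 gives the usual coercive KKM existence theorem, and in particular Theorem 2.1.

We now extend the two-function results of Simons [16] and [6, Theorem 2.3] to a family of inequalities that must hold simultaneously.

**Theorem 2.3.** *Let $m\ge1$, let $D\subset K$ be compact, and let $a,b:K\times K\times\mathbf R^m\to[-\infty,\infty]$. Put*
$$\Lambda_L(x)=\{\xi:a(x,y,\xi)>0\text{ for some }y\in L\}.$$
*Assume that*

(i) *$\Omega_y=\{(x,\xi):a(x,y,\xi)>0\}$ is open in $K\times\mathbf R^m$ for each $y$;*

(ii) *$b(x,\cdot,\xi)$ is quasiconcave, $b(x,x,\xi)\le0$, and $a(x,y,\xi)>0$ implies $b(x,y,\xi)>0$;*

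(iii) *$\{x\in D:\tilde H_q(\Lambda_K(x))\ne0\}$ is $q$-thin for $0\le q<m$;*

(iv) *each finite subset of $K$ lies in a compact convex $L\subset K$ such that $\Lambda_L(x)$ is acyclic for all $x\in L\setminus D$.*

*Then there is $x\in D$ with $a(x,y,\xi)\le0$ for all $y\in K$ and $\xi\in\mathbf R^m$.*

*Proof.* Let $V$ consist of the pairs $(y,O)$, where $y\in K$ and $O$ is an open ball in $\mathbf R^m$. Put $\pi(y,O)=y$. Declare a nonempty finite set $\sigma$ to be in $\Delta(x)$ if its balls have a common point and $\{x\}\times\overline O\subset\Omega_y$ for every $(y,O)\in\sigma$. The family is open, by (i) and the compactness of closed balls.

If $\xi$ is a common point of the balls of $\sigma\in\Delta(x)$, then $\pi(\sigma)$ lies in the convex set $\{y:b(x,y,\xi)>0\}$, which misses $x$. This proves (2.1).

The complex $\Delta_L(x)$ is the nerve of a cover of the open set $\Lambda_L(x)$ by open balls. By the nerve theorem [9, Corollary 4G.3], the two are homotopy equivalent. Open subsets of $\mathbf R^m$ have no homology in degrees $q\ge m$, so $\Delta$ is $m$-Leray. It is coercive by (iv). By (iii) and Theorem 2.2, $\Lambda_K(x)=\emptyset$ for some $x\in D$. ∎

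## 3. Definitions and auxiliary results.

Let $Y$ be a topological vector space, and let $F,G:K\times K\to2^Y$ have nonempty values. Let each $C(x)$, $x\in K$, be a closed convex cone in $Y$ with nonempty interior. Fix $j\in\{1,2,3,4\}$.

**Definition 3.1.** The *violating set* $P_F(x)$ consists of the $y\in K$ for which relation $(j)$ of Section 1 fails. The set $P_G(x)$ is defined in the same way from $G$. A *solution* is a point $x\in K$ with $P_F(x)=\emptyset$.

**Definition 3.2.** For $P\subset Q\subset K$, let $N(P,Q)$ be the complex of all finite $\sigma\subset P$ with $\operatorname{co}\sigma\subset Q$. Put $N(P)=N(P,P)$.

If $Q$ is convex, then $N(P,Q)$ is the full simplex on $P$. If $P$ is nonempty and star-shaped, then $N(P)$ is a cone and hence acyclic.

We begin by recording what the assumptions of [6] give in this language.

**Remark 3.1.** We read [6] with the conventions above. In [6, Theorems 4.3 and 4.4], the standing assumption $\operatorname{int}C(x)\ne\emptyset$ and the compact base force $\dim Y<\infty$. In [6, Theorem 4.3] we take $F$ to have closed values. The proof there uses this tacitly: the set $(0,1)$ has scalarization $0$ but does not meet $(-\infty,0]$.

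**Lemma 3.1.** *Under the assumptions of* [6, Theorem 4.$j$], *each set $\{x:y\in P_F(x)\}$ is compactly open, and each $P_G(x)$ is a convex set that contains $P_F(x)$ and misses $x$.*

*Proof.* Fix a compact $X\subset K$, a point $x_0\in X$ and $y\in P_F(x_0)$. Write $F(x)=F(x,y)$ and $C_0=C(x_0)$.

Let $j=1$ or $2$. For constant $C$, the assumed cone-semicontinuity gives $y\in P_F(x)$ near $x_0$ directly. Otherwise the assumptions say that $\overline{F(X)}$ is compact, that $F(x_0)$ is closed, and that the graph of $\operatorname{int}C$ is open. There is $k\in\operatorname{int}C_0$ such that $F(x_0)$ lies in $k+\operatorname{int}C_0$ (if $j=1$) or meets it (if $j=2$). By cone-semicontinuity, for $x\in X$ near $x_0$ the set $F(x)$ lies in, respectively meets,
$$M=\overline{F(X)}\cap(k+C_0).$$
This is a compact subset of $\operatorname{int}C_0$. So $M\subset\operatorname{int}C(x)$ for $x$ near $x_0$, and then $y\in P_F(x)$.

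Let $j=3$ or $4$, and let $B$ be the open unit ball of $Y$. Here $\dim Y<\infty$, $F$ is locally bounded, and $C$ has a closed graph. Consequently, if $x_\alpha\to x_0$, any points $z_\alpha\in F(x_\alpha)\cap(-C(x_\alpha))$ have a cluster point in $-C_0$.

For $j=3$, the compact set $F(x_0)$ misses $\varepsilon B-C_0$ for some $\varepsilon>0$. By the assumed $(-C)^c$-upper semicontinuity, so does $F(x)$ for $x$ near $x_0$. Hence no such net $z_\alpha$ exists.

For $j=4$, choose $z\in F(x_0)$ and $\varepsilon>0$ such that $z+\varepsilon\overline B$ misses $-C_0$. The closed set $z+\varepsilon\overline B+C_0$ also misses $-C_0$. By cone-lower semicontinuity it meets $F(x)$ for $x$ near $x_0$. If $F(x_\alpha)\subset-C(x_\alpha)$ along a net tending to $x_0$, we could choose $z_\alpha$ in this closed set, which is impossible. This proves the first assertion.

Now write $G(y)=G(x,y)$ and $C=C(x)$. Let $y_1,y_2\in P_G(x)$ and $y\in[y_1,y_2]$.

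- For $j=1,3$, the concavity assumption gives $G(y)\subset G(y_i)+C$ for some $i$.
- For $j=4$, it gives $G(y_i)\subset G(y)-C$ for some $i$.
- For $j=2$, choose $k\in\operatorname{int}C$ such that both $G(y_i)$ meet $k+C$. Then $C$-quasiconcavity says that $G(y)$ meets $k+C$.

In each case $y\in P_G(x)$. The statements $x\notin P_G(x)$ and $P_F(x)\subset P_G(x)$ are conditions (a) and (b) on $G$ in [6]. ∎

The next two lemmas identify the homology of $N(P)$ and give a Leray bound.

**Lemma 3.2.** *If $L\subset K$ is convex and $P$ is open in $L$, then $\tilde H_q(N(P))\cong\tilde H_q(P)$ for all $q$.*

*Proof.* The ordered chain complex of $N(P)$ is the subcomplex of the singular complex of $P$ spanned by the affine simplices. We show that the inclusion is a homology isomorphism.

First let $L$ be a polytope. The claim is clear for convex $P$. Barycentric subdivision and its usual chain homotopy to the identity preserve affine chains and do not enlarge supports. Thus affine chains have Mayer–Vietoris sequences for open sets. Induction and the five lemma give the claim for finite unions of open convex sets, and a direct limit gives it for all open $P$.

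For general $L$, it remains to show that $\varinjlim_S H_*(P\cap S)\to H_*(P)$ is bijective, where $S$ runs over the polytopes in $L$. Let $g:X\to P$ be a continuous map on a finite polyhedron. Let $g'$ be its piecewise affine interpolant on a fine subdivision. Each $g'(t)-g(t)$ is a convex combination of at most $\dim X+1$ vectors in a prescribed neighbourhood of $0$. Since this number is fixed, $g'\to g$ uniformly as the mesh tends to $0$, even without local convexity.

As $g(X)$ is compact, the segments $[g(t),g'(t)]$ eventually lie in $P$. Thus $g$ is homotopic in $P$ to a map into a polytope. If $g$ maps a subcomplex into a polytope $S$, the homotopy keeps that subcomplex in $S$. Applied to maps that carry cycles, this gives surjectivity. Applied to maps that carry bounding chains, it gives injectivity. ∎

**Lemma 3.3.** *Let $P$ be open in $K$. Let $A:K\to\mathbf R^m$ be affine, and suppose that $P\cap A^{-1}(t)$ is convex for each $t$. Then $\tilde H_q(N(P\cap S))=0$ for all $q\ge m$ and all polytopes $S\subset K$.*

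*Proof.* Let $U=P\cap\operatorname{ri}S$, where $\operatorname{ri}$ denotes relative interior. Homotheties centred in $\operatorname{ri}S$, with ratio slightly less than $1$, push any compact subset of $P\cap S$ into $U$ within $P\cap S$. Those of its points that lie in $U$ stay in $U$. Hence $U\to P\cap S$ is a homology isomorphism.

Extend $A|_S$ to the affine hull of $S$. Then $A(U)$ is open in an affine space of dimension at most $m$, and $A:U\to A(U)$ has local continuous sections. Its fibres are convex, so a partition of unity gives a global section $s$. The segments from $y$ to $s(Ay)$ show that $U$ is homotopy equivalent to $A(U)$. The latter has no reduced homology in degrees $q\ge m$. Now apply Lemma 3.2. ∎

Finally we scalarize relations (3) and (4). For $Y=\mathbf R^m$ and nonempty $M\subset Y$ put
$$C^\#(x)=\{\xi:\langle\xi,c\rangle>0\text{ for all }c\in C(x)\setminus\{0\}\},$$
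$$s_3(\xi,M)=\inf_{z\in M}\langle\xi,z\rangle,\qquad s_4(\xi,M)=\sup_{z\in M}\langle\xi,z\rangle.$$
If $C(x)$ is pointed, then $C^\#(x)$ is the interior of the dual cone. It is then nonempty, convex and dense in the dual cone. We use the following semicontinuity conditions, required for all $x_0,y\in K$.

$(A_3)$ $F$ has compact convex values. For each open $O\supset F(x_0,y)$, we have $F(x,y)\subset O+C(x_0)$ for $x$ near $x_0$.

$(A_4)$ For each open $O$ meeting $F(x_0,y)$, the set $F(x,y)$ meets $O+C(x_0)$ for $x$ near $x_0$.

**Lemma 3.4.** *Let $Y=\mathbf R^m$ and $j\in\{3,4\}$. Suppose that $C$ has a closed graph and pointed values, and that $(A_j)$ holds. Then*
$$\Omega_y=\{(x,\xi):\xi\in C^\#(x),\ s_j(\xi,F(x,y))>0\}$$
*is open. Moreover, $y\in P_F(x)$ if and only if $(x,\xi)\in\Omega_y$ for some $\xi$.*

*Proof.* Suppose that $(x_\alpha,\xi_\alpha)\to(x,\xi)$ and that $\langle\xi_\alpha,c_\alpha\rangle\le0$ for unit vectors $c_\alpha\in C(x_\alpha)$. A cluster point $c$ of the $c_\alpha$ is a unit vector of $C(x)$ with $\langle\xi,c\rangle\le0$. Thus the graph of $C^\#$ is open.

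Let $(x_0,\xi_0)\in\Omega_y$. We can choose $\varepsilon>0$, a neighbourhood $W\subset C^\#(x_0)$ of $\xi_0$, and an open set $O$ that contains $F(x_0,y)$ (if $j=3$) or meets it (if $j=4$), such that $\langle\xi,z\rangle\ge\varepsilon$ on $W\times O$. The same inequality holds on $W\times(O+C(x_0))$. By $(A_j)$, we have $s_j(\xi,F(x,y))\ge\varepsilon$ for $\xi\in W$ and $x$ near $x_0$. Hence $\Omega_y$ is open.

By strict separation, a compact convex set misses $-C(x)$ exactly when some vector of the dual cone is positive on it. By density, this vector can be taken in $C^\#(x)$. Apply this to $F(x,y)$ if $j=3$, and to its individual points if $j=4$. ∎

## 4. Set-valued Fan inequalities with nonconvex violating sets.

The main result treats the four relations at once.

**Theorem 4.1.** *Let $K$ be a nonempty convex subset of a topological vector space, $D\subset K$ a compact set, $d\ge0$ an integer and $j\in\{1,2,3,4\}$. Assume that*

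(i) *$P_F(x)\subset P_G(x)$ and $x\notin P_G(x)$ for every $x\in K$;*

(ii) *for each finite $\sigma\subset K$, the set $\{x:\sigma\subset P_F(x),\ \operatorname{co}\sigma\subset P_G(x)\}$ is compactly open;*

(iii) *$\tilde H_q(N(P_F(x)\cap S,P_G(x)))=0$ for all $q\ge d$, all $x\in K$ and all polytopes $S\subset K$;*

(iv) *for $0\le q<d$, the set $\{x\in D:\tilde H_q(N(P_F(x),P_G(x)))\ne0\}$ is $q$-thin;*

(v) *each finite subset of $K$ lies in a compact convex $L\subset K$ such that $N(P_F(x)\cap L,P_G(x))$ is acyclic for all $x\in L\setminus D$.*

*Then the set of $x\in K$ at which relation $(j)$ holds for all $y\in K$ is nonempty, compact and contained in $D$.*

*Proof.* Take $V=K$, $\pi=\mathrm{id}$ and $\Delta(x)=N(P_F(x),P_G(x))$. By (i), the vertex set of $\Delta(x)$ is $P_F(x)$, and (2.1) holds. Conditions (ii), (iii) and (v) say that $\Delta$ is open, $d$-Leray and coercive. By (iv) and Theorem 2.2, a solution exists.

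If $x\notin D$, then (v), applied to $\{x\}$, shows that $P_F(x)\ne\emptyset$. So all solutions lie in $D$. They form a closed subset of $D$, by (ii) for one-point sets $\sigma$. ∎

**Corollary 4.1.** *Theorems 4.1–4.4 of* [6], *read as in Remark 3.1, follow from the case $d=0$.*

*Proof.* By Lemma 3.1, conditions (i) and (ii) hold, and all the complexes involved are full simplices, possibly without vertices. Hence (iii) holds with $d=0$, and (iv) is vacuous. The coercivity assumption of [6] provides a compact convex set $D$ that meets $P_F(x)$ for every $x\in K\setminus D$. For finite $A\subset K$, the compact convex set $L=\operatorname{co}(D\cup A)$ then satisfies (v). ∎

In the next three theorems the Leray bound follows from the form of the problem.

**Theorem 4.2.** *Let $K$ be compact, $m\ge0$ and $j\in\{1,2,3,4\}$. Assume that*

(i) *the graph of $P_F$ is open in $K\times K$ and misses the diagonal;*

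(ii) *for each $x$ there is an affine map $A_x:K\to\mathbf R^m$ such that all the sets $P_F(x)\cap A_x^{-1}(t)$ are convex;*

(iii) *$\{x:\tilde H_q(P_F(x))\ne0\}$ is $q$-thin for $0\le q<m$.*

*Then the solution set is nonempty and compact.*

*Proof.* Apply Theorem 4.1 with $G=F$, $D=K$ and $d=m$. Its conditions (i) and (v) are clear. Condition (ii) holds because the graph is open and $\operatorname{co}\sigma$ is compact. Conditions (iii) and (iv) follow from Lemmas 3.3 and 3.2. ∎

No regularity of $A_x$ in $x$ is required. If $K$ is finite-dimensional, we may take $A_x$ injective, and (ii) becomes vacuous. The scalar case therefore extends McClendon's inequality, for convex domains, to infinite dimensions.

**Corollary 4.2.** *Let $K$ be compact, let $f:K\times K\to\mathbf R$ be lower semicontinuous, and put $\mu=\sup_xf(x,x)$. Fix $m\ge0$. Suppose that for each $x$ the function $f(x,\cdot)$ is quasiconcave on every fibre of some affine map $K\to\mathbf R^m$, and that $\{y:f(x,y)>\mu\}$ is empty or acyclic. Then*
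$$\min_{x\in K}\sup_{y\in K}f(x,y)\le\mu.$$
*For $m=1$, "acyclic" may be replaced by "path connected".*

*Proof.* The minimum is attained by lower semicontinuity, and we may assume $\mu<\infty$. Apply Theorem 4.2 with $Y=\mathbf R$, $C=[0,\infty)$ and $F=\{f-\mu\}$. ∎

The remaining two theorems need semicontinuity only in $x$.

**Theorem 4.3.** *Let $K$ be compact. Let $P_1(x),\dots,P_m(x)$ be the violating sets of $m\ge1$ problems, each of any of the types* (1)–(4). *Let $\mathcal N(x)$ be the complex of all $I\subset\{1,\dots,m\}$ with $\bigcap_{i\in I}P_i(x)\ne\emptyset$. Assume that*

(i) *$\{x:y\in P_i(x)\}$ is open for all $i$ and $y$;*

(ii) *$x\notin\operatorname{co}P_i(x)$ for all $i$ and $x$;*

(iii) *$\{x:\tilde H_q(\mathcal N(x))\ne0\}$ is $q$-thin for $0\le q\le m-2$.*

*Then the $m$ problems have a common solution.*

*Proof.* Take $V=K$ and $\pi=\mathrm{id}$. Let $\Delta(x)$ consist of the finite sets contained in some $P_i(x)$. This family is open by (i) and satisfies (2.1) by (ii).

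The complex $\Delta_L(x)$ is a union of $m$ full simplices, and their intersections are full simplices or have no vertices. By the nerve theorem for subcomplexes [3, Theorem 10.6], it has the homology of the nerve of the sets $P_i(x)\cap L$. For $L=K$ this nerve is $\mathcal N(x)$. A complex on at most $m$ vertices has no reduced homology in degrees $q\ge m-1$. So Theorem 2.2 applies with $d=m-1$ and $D=K$. ∎

**Theorem 4.4.** *Let $Y=\mathbf R^m$ with $m\ge1$, and let $j\in\{3,4\}$. Put*
$$\Lambda(x)=\{\xi\in C^\#(x):s_j(\xi,F(x,y))>0\text{ for some }y\in K\}.$$
*Assume that*

(i) *$C$ has a closed graph and pointed values;*

(ii) *$F$ satisfies $(A_j)$;*

(iii) *for all $x\in K$ and $\xi\in C^\#(x)$, the function $y\mapsto s_j(\xi,G(x,y))$ is quasiconcave, is nonpositive at $y=x$, and is positive wherever $s_j(\xi,F(x,y))$ is positive;*

(iv) *there is a nonempty compact convex $D\subset K$ such that, for each $x\in K\setminus D$, some $F(x,y)$ with $y\in D$ lies in $C(x)\setminus\{0\}$ (if $j=3$) or meets it (if $j=4$);*

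(v) *$\{x\in D:\tilde H_q(\Lambda(x))\ne0\}$ is $q$-thin for $0\le q\le m-2$.*

*Then the solution set is nonempty, compact and contained in $D$.*

*Proof.* For $\xi\in C^\#(x)$ put
$$a(x,y,\xi)=s_j(\xi,F(x,y)),\qquad b(x,y,\xi)=s_j(\xi,G(x,y)),$$
and put $a=b=0$ for other $\xi$. Conditions (i) and (ii) of Theorem 2.3 follow from Lemma 3.4 and assumption (iii).

Let $L=\operatorname{co}(D\cup A)$ with $A\subset K$ finite. For $x\in L\setminus D$, assumption (iv) gives $\Lambda_L(x)=C^\#(x)$, which is acyclic.

Fix $k\in\operatorname{int}C(x)$. The set $\Lambda(x)=\Lambda_K(x)$ is open and invariant under positive scalars, and $\langle\cdot,k\rangle$ is positive on it. So it is homotopy equivalent to an open subset of the hyperplane $\langle\xi,k\rangle=1$. Hence $\tilde H_{m-1}(\Lambda(x))=0$, and (v) gives condition (iii) of Theorem 2.3.

That theorem yields $x\in D$ with $\Lambda(x)=\emptyset$. By Lemma 3.4, the points with $\Lambda(x)=\emptyset$ are exactly the solutions, and they form a closed set. They lie in $D$ by (iv). ∎

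**Remark 4.1.** The quasiconcavity in (iii) follows from the proper quasiconcavity assumed in [6]. It also holds for every single-valued $C(x)$-concave map $G(x,\cdot)$. For $m=2$, condition (v) asks only that $\Lambda(x)$ be connected or empty for $x$ outside a $0$-thin set. Condition (v) cannot be omitted, as $K=[0,1]$, $C=\mathbf R^2_+$ and $F=G=\{(y-x,x-y)\}$ show.

**Corollary 4.3.** *In the setting of Theorem 4.4, assume only* (i)–(iv). *Suppose that the set*
$$W=\{x\in D:\text{there is }\xi\in C^\#(x)\text{ with }s_j(\xi,F(x,y))\le0\text{ for all }y\in K\}$$
*of solutions of the scalarized problems is totally disconnected. Then relation $(j)$ has a solution.*

*Proof.* For $x\in D\setminus W$, the set $\Lambda(x)=C^\#(x)$ is acyclic. So the sets in (v) lie in $W$, whose compact subsets have dimension at most $0$. ∎

**Example 4.1.** Let $K=\{x:|x_n|\le1/n\}$ in complex $\ell^2$, regarded as a real space. Let $C=\mathbf R_+^2$, $j\in\{3,4\}$ and
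$$F(x,y)=G(x,y)=\{(\operatorname{Re}\langle(1+i)x,x-y\rangle,\ \operatorname{Re}\langle(1-i)x,x-y\rangle)\}.$$
Taking $y=0$ shows that $\Lambda(x)=C^\#$ for $x\ne0$, while $\Lambda(0)=\emptyset$. So Theorem 4.4 applies with $D=K$. For $0\ne x\in\frac12K$, both $x+ix$ and $x-ix$ belong to $P_F(x)$. Thus $x\in\operatorname{co}P_F(x)$, and by Lemma 3.1 no choice of $G$ satisfies the assumptions of [6].

The last three examples concern the sharpness of Theorem 4.1. Take $D=K$, $Y=\mathbf R$ and $C=[0,\infty)$. Given $P:K\to2^K$, let $F(x,y)=G(x,y)$ be $\{1\}$ if $y\in P(x)$ and $\{0\}$ otherwise. Then $P_F=P_G=P$ for all four relations. In each example $x\notin P(x)\ne\emptyset$ for all $x$, so there is no solution.

**Example 4.2** (the dimension bound is optimal). Let $q\ge0$, $K=[0,1]^{q+1}$ and $P(x)=K\setminus\{x\}$. The only nonzero reduced homology of $P(x)$ is $\tilde H_q$, and it occurs exactly at interior points $x$. All assumptions hold with $d=q+1$, except that this exceptional set is $(q+1)$-thin instead of $q$-thin.

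**Example 4.3** (the Leray bound must be uniform). Let $K$ be any infinite-dimensional compact convex set, and let $P(x)=K\setminus\{x\}$. A finite subcomplex of $N(P(x))$ is coned off by any point of $K$ outside the affine hull of $x$ and its vertices. So every $N(P(x))$ is acyclic, and only (iii) fails. Thus (iii) cannot be omitted on any such $K$.

Nor may $d$ depend on $x$. Let $K=\{x\in\ell^2:0\le x_n\le1/n\}$, let $K_0$ be its set of finitely supported points, and put $P(x)=K_0\setminus\{x\}$. The set in (ii) is $K\setminus\operatorname{co}\sigma$ if $\sigma\subset K_0$, and is empty otherwise. For $x\notin K_0$, the set $P(x)$ is convex.

Now let $x$ be supported in $\{1,\dots,n\}$. Then $P(x)$ is star-shaped about $e_{n+1}/(n+1)$. It is also convex on each fibre of
$$y\mapsto\Big(y_1,\dots,y_n,\sum_{i>n}2^{-i}y_i\Big),$$
because the fibre through $x$ is $\{x\}$. For a polytope $S\subset K$, the set $S\cap K_0$ is the convex hull of the finitely supported vertices of $S$. Lemma 3.3, applied in $K_0$, shows that (iii) holds at $x$ with $d=n+1$. So every $N(P(x))$ is acyclic and has a finite Leray bound, yet there is no solution.

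**Example 4.4** (open fibres are not enough). Let $K=[-1,1]^2$, and write $x=(s,t)$ and $y=(u,v)$. Put $P(x)=K\setminus R(x)$, where
$$R(x)=\begin{cases}
\{v=t,\ u\le s\},&t>0,\ s<1,\\
\{v\ge t\},&t>0,\ s=1,\\
\{v>0\}\cup\{(1,0)\},&x=(1,0),\\
\{v=t,\ u\ge s\},&t\le0,\ s>-1,\ x\ne(1,0),\\
\{v\le t\},&t\le0,\ s=-1.
\end{cases}$$
In the first and fourth cases, $P(x)$ is open in $K$ and star-shaped about $(1,t)$ and $(-1,t)$, respectively. In the other cases it is nonempty and convex. Hence (iii) and (iv) hold with $d=2$. The set $\{x:y\in R(x)\}$ equals
$$([u,1]\times\{v\})\cup(\{1\}\times[0,v])\quad\text{if }v>0,$$
$$([-1,u]\times\{v\})\cup(\{-1\}\times[v,0])\quad\text{if }v\le0.$$
It is closed in both cases, so (ii) holds for one-point sets $\sigma$. This weaker form of (ii) is therefore insufficient, even in the plane and for star-shaped violating sets.

## 5. Conclusions.

Under the diagonal, openness and coercivity conditions of Theorem 4.1, the four set-valued inequalities of [6] extend in the following ways:

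(i) convexity of the violating sets is replaced by acyclicity and a uniform Leray bound, in any Hausdorff topological vector space;

(ii) acyclicity may fail in degree $q$ on a $q$-thin set of points.

The same method gives existence for finite systems (Theorem 4.3), and for relations (3) and (4) in a finite-dimensional range without proper quasiconcavity (Theorem 4.4), under the corresponding homological conditions. Examples 4.2–4.4 show that the dimension bound cannot be raised, that the Leray bound cannot be made pointwise, and that openness cannot be required of vertices alone.
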